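# Two Layers Suffice for Deep Recursive Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model that can call itself in a fresh context can carry out computations far longer than its context window. Yang, Srebro and Li (2026) proved that, for any $S(n)\ge n$, such a recursive model decides every language in $\mathsf{TIME}(2^{O(S(n))})$ with contexts of length $O(S(n))$. We give a short, self-contained proof. The model evaluates a single recurrence on three numbers, one of which is the input itself. Each recursive call copies these numbers while adding a constant vector, and an explicit two-layer Transformer does the copying. The proof uses neither the alternation theorem nor a library of Transformer primitives, and it makes no constructibility assumption on $S$.

## 1 Introduction

The context window limits how much of its own reasoning a language model can see. Recursion relaxes this limit: a subtask is solved in a separate context, and only its answer is kept. Yang, Srebro and Li (2026, Theorem 1) showed that the gain is exponential. With contexts of length $O(S(n))$, a fixed Transformer can simulate any computation of $2^{O(S(n))}$ steps.

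They give two proofs. The first describes a Turing machine by five mutually recursive functions. It then sketches a Transformer that parses their arguments, performs binary arithmetic and retrieves input symbols by position. The second invokes the alternation theorem and evaluates a game on machine configurations, rebuilding a canonical encoding at every call. Both obtain the Transformer from the primitives developed for PENCIL (Yang et al., 2025). How much of this machinery does the theorem need?

We show that three observations replace it.

1. **The input can be treated as a number.** Since $S(n)\ge n$, the simulated machine has time to receive its input in unary, as the position $N$ of one mark on a blank tape. Looking up an input symbol becomes the test $p=N$.
2. **One operation produces every recursive call.** Cell $p$ at time $t$ depends on three cells at time $t-1$. A call therefore adds a constant vector to $(t,p,N)$, and this can be done at a fixed number of digits, ignoring overflow.
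3. **The root's own length can set the time horizon.** The root asks about the time written $11\cdots1$, with one digit per token of its context. An inconclusive answer lengthens that context, so the next question looks further ahead.

What remains for the Transformer is to copy a string while propagating a carry. Appendix B contains the complete proof.

## 2 Recursive Models

We use the definitions of Yang, Srebro and Li (2026).

**Recursive Model.** A finite vocabulary $\Sigma$ consists of input letters, work tokens and four delimiters. The state is a stack of token strings, called contexts. Initially it holds only the input $\mathbf x$, of length $n\ge1$. A next-token generator, which sees only the top context, extends it until it ends in one of two blocks.

- $\langle\texttt{call}\rangle\,\mathbf q\,\langle/\texttt{call}\rangle$: the block is deleted, and the question $\mathbf q$ is pushed as a child context.
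- $\langle\texttt{return}\rangle\,\mathbf a\,\langle/\texttt{return}\rangle$: the context is popped, and the answer $\mathbf a$ is appended to its parent. At the root, $\mathbf a$ is the output.

**RM Complexity Class.** A language is in $\mathsf{RM}(S(n),D(n),T(n))$ if some constant-size Transformer with $O(\log S(n))$ precision (Appendix A) makes the root return the correct one of two designated verdict tokens, within the following bounds. Every context, including any block being written, has at most $S(n)$ tokens. The stack has height at most $D(n)$. At most $T(n)$ tokens are generated.

**Variants.** Under *prompt prefixing*, the generator sees $\mathbf x$ in front of every child context. Under *question preservation*, a call leaves $\mathbf q$ in the parent.

## 3 Main Result

**Theorem 1 (Deep Recursive Models).** *For every function $S(n)\ge n$,*

$$\mathsf{TIME}(2^{O(S(n))})\subseteq \mathsf{RM}(O(S(n)),\infty,\infty).$$

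*Moreover, two Transformer layers and recursion depth $2^{O(S(n))}$ suffice.*

**Corollary 2 (Variants).** *The same holds under prompt prefixing, question preservation, or both.*

The proofs are in Appendices B and C.

**Remark 1: Size of a frame.** Yang, Srebro and Li also observe that, for running time $T(n)$, a frame needs only $n+O(\log T(n))$ tokens. In the basic model, our stored contexts have $n+O(\log(n+T(n)))$ tokens, which matches this whenever $T(n)\ge n$. We claim the leading constant $1$ only for stored contexts. Writing a call temporarily doubles the length, as it does in their first construction, which copies $\mathbf x$ into each call.

**Remark 2: Runtime.** The theorem places no bound on the number of generated tokens. As in the original proofs, it can be doubly exponential in $S(n)$.

## 4 Discussion

The table compares our argument with the two proofs of Yang, Srebro and Li.

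| | Their first proof | Their second proof | This proof |
|---|---|---|---|
| Recursion | five functions | AND/OR game | one function and a loop |
| Arguments | input, time, signed position | canonical configuration | three numerals of equal width |
| Imported results | PENCIL primitives | alternation theorem, PENCIL primitives and compiler | none |
| Constructibility of $S$ | not assumed | assumed | not assumed |
| Transformer | sketched | reduced to primitives | two explicit layers |

The saving comes from giving the job of decoding the input to the simulated machine, for which it is routine. The price is that the recursion depth is exponential in $n$ even for easy languages. This stays within the bound $2^{O(S(n))}$ of the original proofs.

## 5 Related Work

**Recursion in Language Modeling.** The model and the inclusion in Theorem 1 are due to Yang, Srebro and Li (2026), whose two proofs are the only earlier ones we know. Their first proof is the closest to ours: it also recomputes tape cells recursively and searches for the halting time. Yang, Li, McAllester and Srebro (2026) study learning in the same model.

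**Transformer Constructions.** Selecting a position by maximizing a quadratic score comes from Barceló et al. (2024); see also A. Yang et al. (2025, §5.3.4). Writing carries into the generated text goes back at least to Nye et al. (2021). Hou et al. (2024) organize reasoning as repeated copying with small changes.

**Recursion in Classical Computation Theory.** Cook (1971) showed that space $S$ together with a pushdown store captures time $2^{O(S)}$. Backward evaluation of a computation tableau through its local rule is also the method of Chandra, Kozen and Stockmeyer (1981). Unary recoding is a familiar way to rescale exponential time (Book, 1974), and trying increasing bounds is the usual way to avoid constructibility. Our contribution is to combine these ideas so that the Transformer needs almost no programming.

## 6 Conclusion

The exponential power of recursive models follows from one recurrence and one string operation. The stack supplies the memory, and the generator only has to copy digits with a carry and consult a finite table.

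## A Transformer Architecture

The architecture is that of Yang, Srebro and Li (2026). Each position starts with the sum of a token embedding and a positional embedding. A layer applies causal multi-head attention and then a feed-forward network with one hidden layer, each with a residual connection. Queries, keys and values are linear in the current vectors. Attention is *average-hard*: a head averages the values at the positions of highest query–key score. The next token maximizes a linear readout at the last position.

Precision $O(\log S(n))$ means that all intermediate values are rationals with numerator and denominator polynomially bounded in the context bound. The definition leaves the positional embedding and the activation free. We use $(i,i^2)$ at position $i$, and ReLU.

## B Proof of Theorem 1

Let a single-tape Turing machine $M$ decide the given language in time $T(n)=2^{O(S(n))}$. We describe the recursion (B.1), bound its resources (B.2), and build the Transformer that executes it (B.3).

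### B.1 Recursive Construction

**The input as a number.** Name the input letters $1,\dots,B-2$, and put

$$N=\sum_{j=1}^n x_jB^{j-1}.$$

No letter is zero, so $N\ge1$ and $\mathbf x$ is exactly the base-$B$ numeral of $N$, least significant digit first.

Define a single-tape machine $U$, independent of $\mathbf x$, as follows. It starts in state $q_0$ at cell $0$ of a two-way infinite tape. Cell $N$ holds a mark $\#$, and all other cells hold the blank $b$. Using separate tracks, $U$ does three things.

1. It flags cell $0$ and walks right to the mark, dragging along a base-$B$ counter that it increments and shifts once per cell. This costs $O(n)$ steps per cell. On arrival the counter spells $\mathbf x$.
2. It runs $M$ on the counter's track, remembering on which side of the flag its head lies.
3. It walks back to cell $0$, blanks it, and halts there in state $q_{\rm acc}$ or $q_{\rm rej}$, according to the result of $M$.

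Thus $U$ halts after $T'=O(nB^n+T(n))$ steps. We keep its configuration unchanged from then on.

**The recurrence.** Let $A(t,p)$ be the content of cell $p$ after $t$ steps of $U$, paired with the state if the head is there. These values lie in a fixed finite set $C$. Initially,

$$A(0,p)=\begin{cases}(q_0,b)&\text{if }p=0,\\ \#&\text{if }p=N,\\ b&\text{otherwise.}\end{cases}\tag{1}$$

A step rewrites only the scanned cell and moves the head by at most one cell. Hence there is a fixed function $g:C^3\to C$ such that, for $t\ge1$,

$$A(t,p)=g\big(A(t-1,p-1),\,A(t-1,p),\,A(t-1,p+1)\big).\tag{2}$$

Take $(q_{\rm acc},b)$ and $(q_{\rm rej},b)$ as the two verdict tokens. Then $A(t,0)$ is a verdict exactly when $t\ge T'$, and in that case it is the correct one.

**Algorithm.** Let $t_m=1+B+\dots+B^{m-1}$.

> $\mathsf{CELL}(t,p,N)$:
> 1. If $t=0$, return the value given by (1).
> 2. For $k=0,1,2$, set $a_{k+1}\leftarrow\mathsf{CELL}\big((t,p,N)+e_k\big)$, where $e_k=(-1,\,k-1,\,0)$.
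> 3. Return $g(a_1,a_2,a_3)$.
>
> $\mathsf{ROOT}(\mathbf x)$: in rounds $m=n,n+1,\dots$, call $\mathsf{CELL}(t_m,0,N)$. Return the first answer that is a verdict.

By (1), (2) and induction on $t$, $\mathsf{CELL}(t,p,N)$ returns $A(t,p)$. So $\mathsf{ROOT}$ halts with the correct verdict.

**Encoding the arguments.** A *column* is a token $(u,c)$, with digits $u\in\{0,\dots,B-1\}^3$ and carries $c\in\{-1,0,1\}^3$. A string of columns $\mathbf w=(u_1,c_1)\cdots(u_m,c_m)$ *encodes* $v\in\mathbb Z^3$ if

$$\sum_{j=1}^m u_jB^{j-1}\equiv v\pmod{B^m}.$$

The carries play no part in this condition. For $e\in\{-1,0,1\}^3$, define the $m$ columns $(u'_j,c'_j)$ of $\mathbf w\oplus e$ by schoolbook addition in each coordinate:

$$c'_0=e,\qquad u_j+c'_{j-1}=u'_j+Bc'_j.\tag{3}$$

The left side has entries in $[-1,B]$, so it determines a unique column. Multiplying by $B^{j-1}$ and summing over $j$ shows that $\mathbf w\oplus e$ encodes $v+e$.

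**Lemma 3 (Exact Tests).** *Suppose a string of $m$ columns encodes an argument $(t,p,N)$ that arises in round $m$. Then $t=0$ iff every column has first digit $0$; $p=0$ iff every column has second digit $0$; and $p=N$ iff the second and third digits agree in every column.*

*Proof.* The three digit conditions say that $t$, $p$ and $p-N$, respectively, vanish modulo $B^m$. Each recursive call lowers $t$ by one and changes $p$ by at most one, so $0\le t\le t_m$ and $|p|\le t_m$. Also $N\le(B-2)t_m$, because $m\ge n$. All three numbers therefore have absolute value at most $(B-1)t_m<B^m$, so they vanish modulo $B^m$ only if they are zero. ∎

**Context format.** The vocabulary is the disjoint union of the letters, the set $C$, the columns and the delimiters. The algorithm runs on two kinds of stored context.

- **Root.** At the start of round $m$, the root holds $\mathbf x$ followed by $m-n$ earlier answers, which is $m$ tokens in all. It forms its question by replacing each letter $\xi$ with the column $((1,0,\xi),\mathbf 0)$, and every other token with $((1,0,0),\mathbf 0)$. The result encodes $(t_m,0,N)$.
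- **Child.** A child holds $\mathbf w\,a_1\cdots a_k$, where the $m$ columns of $\mathbf w$ encode its argument and $a_1,\dots,a_k$ are the $k\le3$ answers received so far. If $t>0$ and $k<3$, its next question is $\mathbf w\oplus e_k$. Otherwise it returns its value, which is one token of $C$.

A call deletes its block and a return appends one token, so these formats are maintained.

### B.2 Resource Analysis

The last round $m^*$ is the least $m\ge n$ with $t_m\ge T'$. Since $t_m\ge B^{m-1}$,

$$m^*\le\max\{n,\ \log_BT'+2\}\le n+O(\log(n+T(n)))=O(S(n)).$$

**Local Space.** A stored context has at most $m^*+3$ tokens, and a block adds at most $m^*+2$. Every context therefore has at most $2m^*+5=O(S(n))$ tokens.

**Recursion Depth.** The argument $t$ drops by one at each level, so the stack has height at most $t_{m^*}+2=2^{O(S(n))}$.

### B.3 Transformer Construction

Let $\mathbf y=y_1\cdots y_i$ contain at most one $\langle\texttt{call}\rangle$. Its *view* consists of:

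- the set $Z$ of tokens occurring in $\mathbf y$;
- its last four tokens, padded on the left with copies of $y_1$ if $i<4$;
- if $y_\ell=\langle\texttt{call}\rangle$, the *source* token $y_{i-\ell+1}$.

There are finitely many views. When the $j$-th token after $\langle\texttt{call}\rangle$ is about to be written, the source is $y_j$.

**Next-token policy.** First consider a stored context, possibly followed by one opening delimiter. Its view determines the algorithm's next action. The context is the root iff $Z$ contains a letter. The root returns the verdict in $Z$ if there is one, and calls otherwise. In a child, the columns in $Z$ are those of $\mathbf w$, so $Z$ settles the three tests of Lemma 3. The answers $a_1,\dots,a_k$ are the elements of $C$ among the last four tokens. These data determine the value to return or the vector $e_k$ to add.

The following rules, which depend only on the view, write the required block.

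1. **No delimiter is in $Z$.** Emit $\langle\texttt{call}\rangle$ or $\langle\texttt{return}\rangle$, according to the next action.
2. **A return is open.** If the last token is $\langle\texttt{return}\rangle$, emit the value. Otherwise emit $\langle/\texttt{return}\rangle$.
3. **A call is open in the root.** If the source is $\langle\texttt{call}\rangle$, emit $\langle/\texttt{call}\rangle$. Otherwise emit the column that replaces the source, as specified in B.1.
4. **A call is open in a child.** If the source is not a column, emit $\langle/\texttt{call}\rangle$. Otherwise emit the column $(u',c')$ with $u+c=u'+Bc'$. Here $u$ is the digit vector of the source. The incoming carry $c$ is $e_k$ if the last token is $\langle\texttt{call}\rangle$, and is the carry of the last token otherwise.

In rules 3 and 4 the source runs through $y_1,y_2,\dots$, and the closing condition first holds at $y_{m+1}$. Thus rule 3 writes the root's question, and rule 4 writes $\mathbf w\oplus e_k$ by (3). It remains to realize this policy.

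**Lemma 4 (Two Layers).** *Every function from views to $\Sigma$ is computed by a fixed two-layer Transformer. On a context of length $i$, its intermediate values are rationals with numerator and denominator $O(i^2)$.*

*Proof.* Embed position $j$ as the one-hot vector of $y_j$ together with the coordinates $(1,j,j^2)$. Each head writes into its own block of initially zero coordinates.

*First layer.* For each $a\in\Sigma$, use a head with query $1$ and with key and value both equal to $\mathbb 1[y_j=a]$. Its output is $\mathbb 1[a\in Z]$. One further head has query $1$, key $\mathbb 1[y_j=\langle\texttt{call}\rangle]$ and value $j$. Its output $\ell$ is the position of $\langle\texttt{call}\rangle$ if there is one, and $(i+1)/2$ otherwise. The feed-forward network of this layer is zero.

*Second layer, attention.* Use five heads, with targets

$$r=i,\quad i-1,\quad i-2,\quad i-3,\quad i-\ell+1.$$

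Each target lies in $\frac12\mathbb Z$ and is linear in the available coordinates. The head has query $(2r-\frac12,\,-1)$, key $(j,j^2)$, and the one-hot vector of $y_j$ as value. Its score is

$$\left(r-\tfrac14\right)^2-\left(j-r+\tfrac14\right)^2.$$

The unique maximizer is $j=\lfloor r\rfloor$, clamped to $[1,i]$. So the heads retrieve the last four tokens and the source. If no call is open, the fifth head retrieves some token, which we ignore.

*Second layer, feed-forward.* The indicators of $Z$ and the five retrieved tokens form a vector $z\in\{0,1\}^{6|\Sigma|}$ that determines the view. For each possible value $\beta$ of $z$, include the hidden unit

$$\operatorname{ReLU}\Big(1-\sum_{h:\beta_h=0}z_h-\sum_{h:\beta_h=1}(1-z_h)\Big)=\mathbb 1[z=\beta].$$

Its output weights write the one-hot vector of the prescribed token into a fresh block, which the readout selects.

All activations and scores are multiples of $\frac12$ of magnitude $O(i^2)$, and each average is over at most $i$ positions. ∎

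Apply Lemma 4 to rules 1–4. The resulting Transformer depends only on $M$ and executes $\mathsf{ROOT}$. By B.2 its contexts have length $O(S(n))$, so its precision is $O(\log S(n))$. This proves Theorem 1. ∎

## C Proof of Corollary 2

Add a *note* token $[a_1\cdots a_k]$ for each list of at most three elements of $C$. Whenever a child gains control, it first writes the note listing its answers so far. The generator then sees child contexts of the form

$$\mathbf x\ \ \mathbf w\ [\,]\ \ \mathbf q_1\,a_1\,[a_1]\ \ \mathbf q_2\,a_2\,[a_1a_2]\ \cdots,$$

where $\mathbf x$ appears only under prefixing, and the questions $\mathbf q_j$ only under preservation. The policy changes as follows.

- A context belongs to a child iff it contains a note, or ends in a column with no call open.
- A child writes a note when $Z$ has no delimiter and the last token is not a note. Its first note is empty. Each later note is the longest note in $Z$, extended by the last token.
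- The child reads $k$ and its answers from the longest note in $Z$. It needs the tests of Lemma 3 only when $k=0$, before it has written any column. The empty note ends the copy in rule 4.
- Under prefixing, a child takes its source from position $i-\ell+1+n$. An extra first-layer head averages the positions of the letters, which gives $(n+1)/2$. An extra second-layer head then performs the lookup as in Lemma 4.

The next token is still a function of $Z$ and the retrieved tokens, so the same feed-forward construction applies.

The root's rules are unchanged. Under preservation, a round takes its length from $m$ to $2m+1$, so the last round has $m\le2m^*$. Every context in round $m$ has at most $n+4m+10$ tokens. The asymptotic bounds on space, depth and precision are therefore unchanged. ∎
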